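# The Optimal Order of the Delay Margin for Linear Kinematic Control of Teleoperators with Closed Architecture

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much time-varying delay a fixed linear kinematic controller can tolerate when the inner PID gains of a teleoperator are multiplied by a large factor $\kappa$. We consider free motion of robots with at least two joints and constant inertia, under delays that may jump and reorder samples. Suppose that the outer loop is finite-dimensional and time-invariant, keeps each station stable with a decay rate independent of $\kappa$, admits synchronized rest at every position, and yields to every constant torque. We prove that its delay margin is $O(\log^2\kappa)$ for almost all inertias. For the two kinematic controllers of Wang, Li, and Jiang, the margin is $\Theta(\log\kappa)$ for almost all inertias. A controller that exchanges position commands attains the order $\log^2\kappa$, provided that its coupling rate is below the decay rates of the PID zeros. The inner gain needed for delays up to $D$ can thus be lowered from $e^{\Theta(D)}$ to $e^{\Theta(\sqrt D)}$, and generically no further within this class.

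## I. Introduction

Communication delay is a basic obstacle in bilateral teleoperation. Scattering and wave variables accommodate every constant delay [2], [3]. For time-varying delay, the usual stability conditions tie the controller gains to a delay bound (see, e.g., [4]). The adaptive controller of [5] removes this dependence in free motion. It reduces the teleoperator to a first-order consensus system, which converges under every bounded delay [6].

Industrial robots usually accept only position or velocity commands, which are executed by an inner PID loop [7]. Wang, Li, and Jiang [1] extended delay-independent teleoperation to this closed architecture. They gave a nonlinear adaptive controller and two much simpler linear kinematic controllers. Their theorems on the kinematic controllers [1, Theorems 1 and 3] cover every bounded delay, under the hypothesis that the inner loop keeps its tracking errors bounded and square-integrable.

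We ask how strong the inner loop must be to justify such a hypothesis, and how much a better kinematic controller can help. We fix the outer loop, multiply the inner gains by $\kappa$, and study the largest tolerable delay bound $D^\ast(\kappa)$. The reduced consensus system contracts at a rate $e^{-O(D)}$ under delays up to $D$, so a standard perturbation argument gives a margin of order $\log\kappa$. We know of no earlier design with a proved margin of larger order, and of no earlier quantitative limit covering outer loops of arbitrary order.

This paper gives matching bounds for free motion of robots with constant inertia and at least two joints. Theorem 1 shows that $D^\ast(\kappa)=O(\log^2\kappa)$ for almost all inertias, for every linear outer loop satisfying the three assumptions of Sec. II. Theorem 2 shows that both kinematic controllers of [1] generically have margin $\Theta(\log\kappa)$. Theorem 3, the main construction, attains the order $\log^2\kappa$ under a condition on the PID zeros. The adaptive controller of [1] is nonlinear and is not subject to these limits.

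The exponent two comes from viewing the channel as a memory. A delay of size $D$ can store about $D/\log\kappa$ vectors with polynomial accuracy, and about $\log\kappa$ stored vectors suffice to amplify an inertial effect of size $1/\kappa$ into an instability. The amplifier is the classical majority polynomial [8], also used for matrices in [9]. Amplification with logarithmic memory is familiar from the coin problem [10], [11].

To show that shorter delays cannot destabilize the proposed controller, we represent the consensus system by coalescing random walks, as is done for the voter model [12]. We then use the relabeling, collision, and random restriction method of Brody and Verbin [13] and Steinberger [14] for branching programs (see also [15]). For a fixed width, their bounds have a better exponent than Lemma 3 below, whereas we need good dependence on a growing width. Our use of an adjustable exponent resembles Chazelle's $s$-energy [16], and the form of the bound parallels Rossman's bound for formulas [17].

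## II. Dynamics of Teleoperators and the Delay Margin

Throughout, $\{i,j\}=\{1,2\}$ and $m\ge2$. The robots obey
$$M_i\ddot q_i=-\kappa\big(K_{D,i}\dot\psi_i+K_{P,i}\psi_i+K_{I,i}e_i\big)+\tau_i,\qquad \dot e_i=\psi_i=q_i-q_{c,i}. \tag{1}$$
Here $q_i\in\mathbb R^m$ is the position, $q_{c,i}$ is the position command, and $\tau_i$ is the external torque. The inertia $M_i$ is constant, symmetric, and positive definite, and the gains are diagonal and positive definite. This is the gravity-compensated model of [1] for constant inertia. For a general arm, it is the linearization at rest. We write $K_i(s)=K_{D,i}s^2+K_{P,i}s+K_{I,i}$.

A *linear outer loop* has finite-dimensional internal states $\nu_i$. Put $\chi_i=(q_i,\dot q_i,q_{c,i},e_i,\nu_i)$. Station $i$ transmits a vector $y_i$ of any dimension, linear in $\chi_i$, and receives $u_i(t)=y_j(t-T_j(t))$. The rates $\dot q_{c,i}$ and $\dot\nu_i$ are linear in $(\chi_i,u_i)$. All coefficients of the outer loop are constant and independent of $\kappa$. In free motion, that is, for $\tau_1=\tau_2=0$,
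$$\dot\chi_i=A_i\chi_i+B_iu_i,\qquad y_i=C_i\chi_i, \tag{2}$$
with $A_i$ and $B_i$ affine in $\kappa$.

The *delay margin* $D^\ast(\kappa)$ is the supremum of those $D$ for which $q_1-q_2\to0$ in free motion, for all initial conditions and all piecewise uniformly continuous delays with values in $[0,D]$. This is the delay class of [1].

*Assumption 1:* For some $\sigma>0$ and all large $\kappa$, the eigenvalues of $A_1$ and $A_2$ have real parts at most $-2\sigma$.

*Assumption 2:* There are matrices $P_i,J_i$ with $P_iJ_j=I$ such that the equilibrium of (2) under a constant input $u_i$ has $q_i=P_iu_i$ and $y_i=J_iq_i$.

*Assumption 3:* If $\tau_j=0$ and $\tau_i$ is a nonzero constant, the teleoperator has no equilibrium.

Assumption 2 says that a resting station transmits a function of its position, and that this signal brings the other station to the same position. Position, velocity, and estimated-torque channels are all allowed. Assumption 3 is the static form of the infinite manipulability required in [1], [5].

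Take Laplace transforms of all station equations except the torque balance. They form a square system for $(q_i,\dot q_i,q_{c,i},\nu_i)$ with data $(u_i,e_i)$. This system is nonsingular at $s=0$, since a solution with zero data is an equilibrium of (2). Hence
$$y_i=U_i(s)u_i+V_i(s)e_i, \tag{3}$$
where $U_i,V_i$ are analytic at zero and depend only on the outer loop. Define
$$Z_i=P_jV_i(0)K_{I,i}^{-1}.$$
This matrix is invertible. Indeed, if $Z_i\tau_i=0$, then the equilibrium of station $i$ under $u_i=0$ and torque $\tau_i$ has $P_jy_i=0$. Station $j$ then rests with $y_j=0$, and Assumption 3 forces $\tau_i=0$.

A pair of real matrices is *irreducible* if it has no common invariant subspace in $\mathbb C^m$ other than $0$ and $\mathbb C^m$. By Burnside's theorem, the words in an irreducible pair, including the empty word $I$, span $\mathbb R^{m\times m}$.

The letters $C,c$ denote positive constants that may change between occurrences. They may depend on the outer loop, $M_i$, and $K_i(s)$, but not on $\kappa$ or the delays. We always take $\kappa$ sufficiently large.

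*Property 1:* For invertible $Z_1,Z_2$, the pair $(Z_1M_1,Z_2M_2)$ is irreducible for all symmetric $(M_1,M_2)$ outside a proper algebraic subset.

*Proof:* Fix a subspace $\mathcal U\subset\mathbb C^m$ of dimension $k$, with $0<k<m$. It is invariant under $Z_iM_i$ exactly when the symmetric form $M_i$ vanishes on $\mathcal U\times\mathcal U'$, where $\mathcal U'$ is the annihilator of $Z_i^{-1}\mathcal U$. With $r=\dim(\mathcal U\cap\mathcal U')$, this imposes $k(m-k)-r(r-1)/2$ independent linear conditions. Since $r^2\le k(m-k)$, the two matrices together satisfy more than $k(m-k)$ conditions. The Grassmannian of such subspaces is projective of dimension $k(m-k)$, so the reducible pairs form a proper algebraic subset. ∎

We also need the scalar consensus system
$$\dot x_i(t)=\lambda\big[x_j(t-T_j(t))-x_i(t)\big],\qquad 0\le T_j\le D. \tag{4}$$
Let $\omega(t)$ be the length of the smallest interval containing all values of $x_1,x_2$ on $[t-D,t]$.

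*Property 2:* The function $\omega$ is nonincreasing, and $\omega(t+2D+1)\le(1-ce^{-2\lambda D})\,\omega(t)$.

*Proof:* Normalize the interval at time $t$ to $[0,1]$. By variation of constants, all later values lie in it. By symmetry, assume $x_1(t)\ge1/2$. Then $x_1\ge\frac12e^{-\lambda(2D+1)}$ on $[t,t+2D+1]$. Consequently $x_2\ge\frac12(1-e^{-\lambda})e^{-\lambda(2D+1)}$ on $[t+D+1,t+2D+1]$. ∎

## III. A Limit for Linear Kinematic Control

*Theorem 1:* Suppose that Assumptions 1–3 hold and that $(Z_1M_1,Z_2M_2)$ is irreducible, which excludes only a null set of inertias. Then
$$D^\ast(\kappa)\le C\log^2\kappa$$
for all large $\kappa$. More precisely, there are eventually periodic, piecewise linear delays bounded by $C\log^2\kappa$ under which $q_1-q_2$ is unbounded for a solution starting from rest.

The proof uses the delays to run a program. Define
$$G_i(s)=P_jC_i(sI-A_i)^{-1}B_iJ_j,$$
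and let $g_i$ be its impulse response. Assumption 2 gives $\int_0^\infty g_i=I$. Call a matrix *elementary* if it is $rI$ with $r\in[0,1]$, or $G_i(\mu)$ with $\mu>0$. Each elementary matrix equals $\int_0^\infty g_i\varphi$ for a continuous $\varphi$ with values in $[0,1]$. Write
$$[x,y]_W=x+W(y-x).$$

A *program* acts on registers holding vectors in $\mathbb R^m$. Initially two registers hold $x,y$ and the others are empty. An instruction reads the contents $x',y'$ of two registers and writes $[x',y']_W$ to a register, with $W$ elementary. Registers may be erased.

A matrix $W$ is *$(N,\Gamma)$-computable* if a program with at most $N$ registers and $\Gamma$ instructions has the following property. Let $|x|,|y|\le1$, and after each instruction perturb every register by an arbitrary vector of norm at most $\eta\le1/\Gamma$. Then all contents have norm at most $\Gamma$, and the output is within $\Gamma\eta$ of $[x,y]_W$.

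Programs can be composed. Suppose that a program with at most $b$ registers and instructions produces $W$, but uses $(N,\Gamma)$-computable matrices of norm at most $\varrho$, where $\varrho\ge1$, instead of elementary ones. Execute these by subroutine calls on $N$ further registers. Each call multiplies the existing errors by at most $1+2\varrho$ and adds $O(\varrho\Gamma\eta)$, also counting the waiting registers. The exact arguments have norm at most $(1+2\varrho)^b$. By scaling,
$$W\text{ is }\big(N+b,\;C\varrho^C\Gamma\big)\text{-computable}, \tag{5}$$
where $C$ depends only on $b$. The same holds for programs with two outputs.

Let $\Omega$ have entries $\Omega_{12}=1$, $\Omega_{21}=-1$, and zeros elsewhere.

*Lemma 1:* Let $W_1,\dots,W_b$ be $(N,\kappa^c)$-computable, with norms at most $\kappa^c$. Let $0<\beta\le1$. Suppose that $\beta\Omega$ is a linear combination of at most $b$ words of length at most $b$ in the matrices $2W_k-I$, with coefficients of total absolute value at most one. Then, for some $\beta'\in[4,38]$, the matrix $(I+\beta'\Omega)/2$ is $\big(N+C\log(2/\beta),(\kappa/\beta)^C\big)$-computable. Here $C$ depends only on $b,c$.

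*Proof:* The operation
$$(x,y)\mapsto\big([y,x]_W,[x,y]_W\big) \tag{6}$$
preserves the midpoint and multiplies the difference by $2W-I$. Repeating it produces $[x,y]_{(I\pm X)/2}$ for each word $X$. The matrices $rI$ provide convex combinations. A bounded number of calls therefore produces $W=(I+\beta\Omega)/2$, and (5) applies.

The four calls
$$v=[x,y]_W,\qquad v'=[x,v]_W,\qquad v''=[v,y]_W,\qquad [v',v'']_W$$
produce $3W^2-2W^3$. Since $\Omega^3=-\Omega$, this replaces $\beta$ by $(3\beta+\beta^3)/2$. Apply this construction recursively until $\beta$ first reaches $4$. This takes $O(\log(2/\beta))$ levels, and the final value is at most $38$. All called matrices have norm at most $3$. By (5), each level adds a constant number of registers and multiplies $\Gamma$ by a constant. ∎

*Lemma 2:* Suppose that Assumptions 1 and 2 hold and that $W=(I+\beta'\Omega)/2$ is $(N,\kappa^c)$-computable, with $\beta'\in[4,38]$. Then the instability described in Theorem 1 occurs with delays bounded by $CN\log\kappa$.

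*Proof:* We repeatedly run the program (6). By (5), it has $N'=N+O(1)$ registers and a bound $\Gamma\le\kappa^C$. The Schur form of $A_i$, Assumption 1, and $\|A_i\|\le C\kappa$ give
$$\|e^{A_it}\|\le\kappa^Ce^{-\sigma t}. \tag{7}$$
Divide time into slots of length $\theta=C_0\log\kappa$, where $C_0$ is chosen last. A *sample* is a value of $y_1$ or $y_2$ at a slot boundary. The choice $T_j(t)=t-t_0$ feeds the sample $y_j(t_0)$ to station $i$.

Let $R$ bound the station states at the start of a slot and the samples used during it. By (7), station $i$ can perform either of two operations with error at most $\kappa^CRe^{-\sigma\theta}$.

1. *Copying.* Holding a sample $v$ throughout the slot produces the position $P_iv$ and the sample $J_iP_iv$.
2. *Combining.* For an elementary matrix $W'=\int g_i\varphi$, choose a $\{0,1\}$-valued step function $\tilde\varphi$ with $\|\int_0^\theta g_i(\tilde\varphi-\varphi)\|\le e^{-\sigma\theta}$. Sufficiently fine pulse-width modulation achieves this. Given samples $J_jx'$ and $J_jy'$, feed the second at time $t$ before the end of the slot if $\tilde\varphi(t)=1$, and the first otherwise. The resulting sample $v$ satisfies $P_jv=[x',y']_{W'}$.

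A register is stored as a sample $v$ of station 2 produced by copying, and its content is $P_1v$. An instruction takes four phases, in which stations $1,2,1,2$ are active in turn. The active station spends one slot on each nonempty register. Every slot copies the sample from the preceding phase, except that an instruction using $g_i$ combines its arguments in the destination slot of phase $i$. The idle station holds the last sample from the other station's previous active phase.

No sample is used more than $2N'\theta$ after it is produced, which gives the delay bound. Each instruction is exact up to a perturbation $\eta=\kappa^CRe^{-\sigma\theta}$ of each register.

Suppose that a run starts with contents $x,y$ satisfying $0<|y-x|\le2|\Omega(y-x)|$. Subtract the equilibrium with both robots at $x$, which is a solution for all delays. Rescale so that $x=0$, $|\Omega y|=1/2$, and $|y|\le1$. Assume that the states and the samples in use are initially bounded by $R=\kappa^{C_1}$.

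As long as $\Gamma\eta\le1/100$, the contents are bounded by $\Gamma$. The new samples and the states at slot boundaries are then bounded by $\kappa^C\Gamma+\kappa^CRe^{-\sigma\theta}$, where $C$ is independent of $C_0,C_1$. This also covers the sample that the idle station holds over from the preceding run. Choose $C_1$ and then $C_0$ so that this bound is at most $R/2$ and $\Gamma\eta\le1/100$. Induction over the slots shows that the bound $R$ persists throughout the run.

The final contents $x^+,y^+$ satisfy $|y^+-x^+-\beta'\Omega y|\le1/50$. Hence
$$|\Omega(y^+-x^+)|\ge2|\Omega y|,\qquad |y^+-x^+|\le2|\Omega(y^+-x^+)|.$$
Recentering at $x^+$ changes the states by $O(\Gamma)$, and the next rescaling shrinks them. The hypotheses of a run are therefore restored, and the unscaled quantity $|\Omega(y-x)|$ at least doubles in every run. During the last phase, robot 2 visits $x^+$ and $y^+$ while robot 1 holds one position, up to the above errors. Thus $q_1-q_2$ is unbounded.

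To start, let the stations rest at $0$ and $(1/2,0,\dots,0)^T$, with constant past. In a preliminary slot, each holds the initial sample of the other. The samples $y_2(\theta)$ and $y_2(0)$ are the two initial registers, and station 2 keeps holding $y_1(0)$ in the first phase. ∎

*Proof of Theorem 1:* In free motion, $e_i=-\kappa^{-1}s^2K_i(s)^{-1}M_iq_i$ and $q_i=(P_i+O(s))u_i$. By (3), the coefficient of $s^2$ in $G_i(s)$ is
$$S_i-\kappa^{-1}Z_iM_i, \tag{8}$$
with $S_i$ independent of $\kappa$. Choose $m^2$ words that form a basis when evaluated at $(-Z_1M_1,-Z_2M_2)$. Their determinant at $(\kappa S_1-Z_1M_1,\kappa S_2-Z_2M_2)$ is a polynomial in $\kappa$ that is nonzero at zero. The two matrices (8) therefore generate $\mathbb R^{m\times m}$ at some large $\kappa_1$.

The Taylor coefficients of $G_i$ lie in the span of its values at $\mu>0$. So there are finitely many elementary matrices $W_k=G_{i_k}(\mu_k)$, and $m^2$ words in the $2W_k-I$, that form a basis at $\kappa_1$. Keep the numbers $\mu_k$ and the words fixed. Their entries are rational in $\kappa$, and their determinant is not identically zero. By Cramer's rule, the coefficients of $\Omega$ in this basis are rational in $\kappa$, and hence polynomially bounded for large $\kappa$.

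Lemma 1 applies with $\beta=\kappa^{-C}$ and uses $O(\log\kappa)$ registers. Lemma 2 completes the proof. ∎

*Remark 1:* These delays reorder samples. The delay class of [1] permits this, as do the randomly switched delays in its experiments. Theorem 1 does not cover a receiver that uses time stamps to discard stale samples.

## IV. Kinematic Control with Exchange of Measured Signals

The first kinematic controller of [1] is
$$y_i=q_i,\qquad \dot q_{c,i}=-\lambda(y_i-u_i)+\lambda_P\psi_i+\lambda_{\mathcal M}e_i. \tag{9}$$
The second, with the transmitted signal divided by $\alpha$, is
$$y_i=q_i+\dot q_i/\alpha,\qquad \ddot q_{c,i}=-\alpha\dot q_i-\lambda\alpha(y_i-u_i)+\Lambda_{D,i}\dot\psi_i+\Lambda_{P,i}\psi_i+\Lambda_{I,i}e_i. \tag{10}$$
The scalar parameters are positive, and the matrices are diagonal and positive definite.

*Theorem 2:* For either controller, with any fixed parameters, $D^\ast(\kappa)\ge c\log\kappa$ for large $\kappa$. If $(K_{D,1}^{-1}M_1,K_{D,2}^{-1}M_2)$ is irreducible, then also $D^\ast(\kappa)\le C\log\kappa$.

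*Proof:* For (9), put $d(s)=1$ and $L_i(s)=(s^2+\lambda_Ps+\lambda_{\mathcal M})I$. For (10), put $d(s)=s+\alpha$ and $L_i(s)=s^3I+\Lambda_{D,i}s^2+\Lambda_{P,i}s+\Lambda_{I,i}$. Eliminating $q_{c,i}$ and $e_i$ gives
$$G_i(s)=\lambda\big[(s+\lambda)I+\kappa^{-1}s^2F_i(s)\big]^{-1},\qquad F_i=d^{-1}L_iK_i^{-1}M_i. \tag{11}$$
The matrix $F_i$ is proper and stable, with $F_i(\infty)=R_i^{-1}$. Here $R_i=M_i^{-1}K_{D,i}$ is diagonalizable with positive eigenvalues.

The eigenvalues of $A_i$ are roots of $\det[(s+\lambda)dK_i+\kappa^{-1}s^2M_iL_i]$. As $\kappa\to\infty$, all but $m$ roots converge to the stable roots of $\det[(s+\lambda)dK_i]$. For the remaining roots, $s/\kappa$ converges to the eigenvalues of $-R_i$. Thus Assumption 1 holds, and Assumption 2 holds with $P_i=J_i=I$.

We first prove the upper bound. By (11), the elementary matrix $W_i=G_i(\kappa^2)$ equals $\lambda\kappa^{-3}(R_i+O(1/\kappa))$. Starting from $v=y$, repeat the instruction $v\leftarrow[v,x]_{W_i}$ a total of $n=\lceil\kappa^3/\lambda\rceil$ times. This produces $(I-W_i)^n$. The intermediate powers are uniformly bounded, so this matrix is $(3,C\kappa^3)$-computable. It converges to $e^{-R_i}$.

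Each $R_i$ is a polynomial in $e^{-R_i}$, so $(e^{-R_1},e^{-R_2})$ is irreducible. A basis of words in the matrices $2e^{-R_i}-I$ remains a basis under small perturbations, with bounded coefficients for $\Omega$. Lemma 1 therefore applies with $\beta$ independent of $\kappa$, and it uses $O(1)$ registers. Lemma 2 gives the upper bound.

For the lower bound, let $D\ge1$. Define $\dot x_i=\lambda(u_i-x_i)$, with $x_i=0$ for $t\le0$, and put $w_i=y_i-x_i$. Apart from a decaying response to the initial state, $w_i$ is the output of $-(\kappa\lambda)^{-1}sF_iG_i$ with input $\dot x_i$.

The strictly proper matrix $sF_iG_i$ is bounded uniformly in $\kappa$ on a fixed contour around its bounded poles. It is also uniformly bounded on $\kappa$ times a fixed contour around the spectrum of $-R_i$. Both contours can be taken in the open left half-plane. Its impulse response is therefore bounded by $C(e^{-ct}+\kappa e^{-c\kappa t})$.

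Now $x$ obeys (4) with the forcing $f_i(t)=\lambda w_j(t-T_j(t))$. Take $\gamma=e^{-C_2D}$, with $C_2$ large, and let $\|f\|_\gamma=\sup e^{\gamma t}|f(t)|$ on a finite horizon. By Property 2, the oscillation of every homogeneous solution decays at rate at least $2\gamma$. Variation of constants and the impulse response bound give
$$\|\dot x\|_\gamma\le C\gamma^{-1}\|f\|_\gamma,\qquad \|f\|_\gamma\le C_{\rm in}+C\kappa^{-1}e^{\gamma D}\|\dot x\|_\gamma,$$
where $C_{\rm in}$ depends on the initial data but not on the horizon. If $D\le c\log\kappa$, both norms are bounded independently of the horizon. Then $\dot x$ and $w$ tend to zero, and so do $x_1-x_2$ and $y_1-y_2$. Since $q_i$ is either $y_i$ or its image under the stable filter $\alpha/(s+\alpha)$, we obtain $q_1-q_2\to0$. ∎

*Remark 2:* Theorems 1 and 3 of [1] are conditional, and Theorem 2 does not contradict them. It shows that, for generic inertias and large $\kappa$, their hypothesis on the tracking errors fails under some delays bounded by $C\log\kappa$.

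## V. Kinematic Control with Exchange of Position Commands

The instability in Theorem 2 uses the fast transients of the inner loop, which are visible in the transmitted signal. We therefore transmit the command:
$$y_i=q_{c,i},\qquad \dot q_{c,i}=-\lambda\big[q_{c,i}-q_{c,j}(t-T_j)\big]+\lambda_{\mathcal M}e_i,\qquad \lambda,\lambda_{\mathcal M}>0. \tag{12}$$
The term $\lambda_{\mathcal M}e_i$ is the dynamic feedback of [1]. At an equilibrium, $\tau_i=\kappa(\lambda/\lambda_{\mathcal M})K_{I,i}(q_i-q_j)$, so (12) has the same static torque quasi-reflection as (9).

*Theorem 3:* Suppose that every zero of $\det K_1(s)$ and $\det K_2(s)$ has real part less than $-\lambda$. Then, for all $M_1,M_2$, the controller (12) satisfies Assumptions 1–3, and
$$D^\ast(\kappa)\ge c\log^2\kappa$$
for large $\kappa$. If $(K_{I,1}^{-1}M_1,K_{I,2}^{-1}M_2)$ is irreducible, then $D^\ast(\kappa)=\Theta(\log^2\kappa)$.

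The proof rests on a sensitivity bound for (4), which we derive from two lemmas on martingales.

A *branching program* of length $n$ and width $w$ has finite layers $\mathcal V_0,\dots,\mathcal V_n$, with $|\mathcal V_t|\le w$ for $t<n$. It also has maps $\phi_t^0,\phi_t^1:\mathcal V_{t-1}\to\mathcal V_t$ and a terminal function $x_n:\mathcal V_n\to[0,1]$. Independent fair bits select the maps and generate states $\Xi_t$ from a fixed $\Xi_0$. Let $x_t(v)$ be the expected terminal value from $v\in\mathcal V_t$, and put $\delta_t=\mathbb E|x_t(\Xi_t)-x_{t-1}(\Xi_{t-1})|$.

*Lemma 3:* $\displaystyle\sum_t\delta_t\le B(w,n):=\Big[60\Big(1+\frac{\ln n}{w}\Big)\Big]^w$.

*Proof:* Fix $s\in(0,1]$. Let $\mathcal E(w)$ be the supremum of $\sum_t\delta_t^{1+s}$ over programs of width $w$ and any length. Clearly $\mathcal E(1)\le1$. We show that
$$\mathcal E(w)\le1+(20/s)\,\mathcal E(w-1),\qquad w\ge2. \tag{13}$$
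This gives $\mathcal E(w)\le(21/s)^w$. Hölder's inequality then gives $\sum\delta_t\le n^s(21/s)^w$, and $s=w/(w+\ln n)$ proves the lemma.

Relabel the two edges at each state so that $x_t(\phi_t^0v)\le x_t(\phi_t^1v)$. This preserves the law of the chain. A bit value is *narrowing* at step $t$ if its map has at most $w-1$ image points. A step $t<n$ is *live* if it has a narrowing value. At any other step $t<n$, both maps are bijections between sets of size $w$. Summing the displayed inequalities over $v$ then forces equality in each, so $\delta_t=0$.

List the live steps as $t_1<t_2<\cdots$. Add a fictitious initial live step $t_0$, whose bit is always narrowing. Mark the live steps independently with probability $\rho=1-2^{-s/2}\ge s/4$. *Keep* a marked step if an earlier live step is unmarked and has a narrowing bit, with no marked step between the two.

Let $\mathcal R$ consist of the marks and the bits of all steps that are not kept. Being kept depends only on the marks and the unmarked bits. Given $\mathcal R$, the kept bits are therefore independent and fair. At most $w-1$ states are reachable just before each kept step. So these steps form a program of width $w-1$, whose expected absolute increments $\Delta_t$ satisfy
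$$\sum_{t\text{ kept}}\Delta_t^{1+s}\le\mathcal E(w-1). \tag{14}$$

Fix $t=t_k$ with $k\ge1$. Its *age* is the least $\ell\ge1$ for which the bit at $t_{k-\ell}$ is narrowing. Thus $\mathbb P(\text{age}=\ell)\le2^{1-\ell}$. Let $Y^0,Y^1$ be the terminal values obtained by setting bit $t$ to $0,1$, and put
$$\delta_{t,\ell}=\tfrac12\,\mathbb E\big[(Y^1-Y^0)\mathbf 1_{\{\text{age}=\ell\}}\big].$$
The age depends only on earlier bits. By the relabeling, $\delta_{t,\ell}\ge0$ and $\sum_\ell\delta_{t,\ell}=\delta_t$.

Let $\mathcal A_\ell$ be the event that the age is $\ell$, step $t$ is marked, and $t_{k-1},\dots,t_{k-\ell}$ are unmarked. This event is determined by $\mathcal R$. On it, $t$ is kept and $\Delta_t\ge\frac12\mathbb E[Y^1-Y^0\mid\mathcal R]$. Since marks and bits are independent,
$$\mathbb E[\Delta_t\mathbf 1_{\mathcal A_\ell}]\ge\rho(1-\rho)^\ell\delta_{t,\ell},\qquad \mathbb P(\mathcal A_\ell)\le\rho(1-\rho)^\ell2^{1-\ell}.$$
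Jensen's inequality yields $\mathbb E[\Delta_t^{1+s}\mathbf 1_{\mathcal A_\ell}]\ge\rho\,2^{s(\ell/2-1)}\delta_{t,\ell}^{1+s}$. By Hölder's inequality,
$$\delta_t^{1+s}\le\Big(\sum_{\ell\ge1}2^{1-\ell/2}\Big)^s\sum_\ell2^{s(\ell/2-1)}\delta_{t,\ell}^{1+s}\le\frac5\rho\,\mathbb E\big[\Delta_t^{1+s}\mathbf 1_{\{t\text{ kept}\}}\big].$$
Summing over the live steps and using (14) and $\delta_n\le1$ proves (13). ∎

*Lemma 4:* Let $\phi_1,\dots,\phi_n$ be independent, jointly measurable random maps. Suppose that each has at most $w$ image points outside an event of probability at most $p$. Let $\Xi_t=\phi_t(\Xi_{t-1})$, with $\Xi_0$ fixed. For a terminal function $x_n$ with values in $[0,1]$, define $x_t$ as above and put $X_t=x_t(\Xi_t)$. Then, for every integer $k_0\ge1$,
$$\sum_t\mathbb E|X_t-X_{t-1}|\le Ck_0\,B(2w+2,n)\big(\mathbb E|X_n-X_0|+2^{-k_0}+n^2p\big),$$
where $C$ is absolute.

*Proof:* Call the left side the *variation* of $X$. Replace each map by a constant map on its exceptional event. This changes each function $x_t$ by at most $np$, and changes the path with probability at most $np$. The variation changes by at most $3n^2p$, and $\mathbb E|X_n-X_0|$ by at most $3np$. We may thus assume $p=0$. Put $B=2B(2w+2,n)$.

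First, the variation is at most $B$, even for maps with $w+1$ image points. To see this, draw two independent copies $\phi_t^0,\phi_t^1$ of each map and select one by a fair bit. Conditional on the copies, this is a branching program of width $2w+2$. By Jensen's inequality,
$$\mathbb E|X_t-X_{t-1}|\le\mathbb E\big|x_t(\phi_t^1\Xi_{t-1})-x_t(\phi_t^0\Xi_{t-1})\big|.$$
The function $x_t$ is the average, over the later copies, of the value function of the conditional program. The right side is therefore at most twice the mean of that program's $\delta_t$, and Lemma 3 applies.

Second, $\min(X,\vartheta)$ has variation at most $4\vartheta B$, from any starting time and state. The function $z_t=\min(x_t,\vartheta)$ satisfies $z_{t-1}(v)\ge\bar z_t(v):=\mathbb Ez_t(\phi_tv)$. At step $t$, redirect the state $v$ to an absorbing state of value $2\vartheta$ with probability
$$\frac{z_{t-1}(v)-\bar z_t(v)}{2\vartheta-\bar z_t(v)}.$$
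Using one independent uniform variable per step, this gives independent maps with at most $w+1$ image points. The values now form a martingale in $[0,2\vartheta]$. Its variation is at most $2\vartheta B$, and it is absorbed with probability at most $1/2$. Before absorption it agrees with the original process. At absorption its increment is at least $\vartheta$, which dominates the original increment. The supremum $V\le n\vartheta$ of the original variation over starting times and states thus satisfies $V\le2\vartheta B+V/2$, as claimed.

Third, decompose
$$X=\min(X,2^{-k_0})+\sum_{k=1}^{k_0}\big[\min(X,2^{1-k})-\min(X,2^{-k})\big].$$
With $\vartheta=2^{-k}$, the $k$-th term vanishes until $X$ exceeds $\vartheta$. By Doob's inequality, this happens with probability at most $X_0/\vartheta$. The first increment is at most $\vartheta$. Afterwards the term is a 1-Lipschitz function of $\min(X,2\vartheta)$, so its variation is at most $8\vartheta B$. Hence $X$ has variation at most $9Bk_0X_0+4B2^{-k_0}$.

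Applying this bound to the two terminal functions $(x_n-X_0)^\pm$ completes the proof. ∎

We now take $\lambda=1$ in (4). A *site* is a pair $a=(i,t)$, and we write $x(a)=x_i(t)$. Integration over sites includes summation over $i$. Place independent rate-one Poisson processes on the two time lines. A *walker* moves backward in time on its line $i$, and at a Poisson point $r$ it jumps to $(j,r-T_j(r))$. Its *state at the cut* $r$ is the first site that it visits with time at most $r$. The formula
$$x_i(t)=e^{-(t-r)}x_i(r)+\int_r^te^{-(t-r')}x_j(r'-T_j(r'))\,dr'$$
shows that a bounded solution of (4), evaluated along the walker until the initial cut, is a martingale.

Let $h(a;b)$ be the probability that the walker from $a$ visits $b$. For $b=(k,r)$, the function $h(\cdot\,;b)$ is the solution of (4) that vanishes before time $r$ and has a unit jump in $x_k$ at $r$. Thus $h$ is the Green function of (4). An interval of length $r'-r$ contains no Poisson point with probability $e^{-(r'-r)}$, so
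$$h(a;(k,r))\ge e^{-(r'-r)}h(a;(k,r')),\qquad r\le r'. \tag{15}$$

*Lemma 5:* Let $D=4^H$, with $H$ a sufficiently large integer, and let $\ell^\ast=D4^{4D}$. Let $x$ solve (4) after time $r$, with $\lambda=1$ and values in $[0,1]$. For every site $a$ with time in $[r,r+\ell^\ast]$,
$$\int_{\operatorname{time}(b)>r}h(a;b)\,|\dot x(b)|\,db\le e^{C\sqrt D}x(a)+e^{-D^2/2},$$
where $C$ is absolute.

*Proof:* Take $r=0$. For $0\le k\le H+2$, put
$$d_k=2^k\sqrt D,\qquad \ell_k=D4^{d_k},\qquad w_k=\max\{2,\,2D/d_k\}.$$
Then $\ell_{H+2}=\ell^\ast$ and $\ell_{k+1}/\ell_k=4^{d_k}$. The multiples of $\ell_k$ divide $[0,\ell^\ast]$ into blocks of level $k$. Let $V_k$ be the variation of $x$ along the walker from $a$, observed only at these cuts. Then $V_{H+2}\le2x(a)$.

A block with upper cut $t$ defines a random map from the possible states $\{1,2\}\times[t-D,t]$ to the states at its lower cut. Different blocks of one level use disjoint parts of the Poisson processes, so their maps are independent. If the upper cut is not below the time of $a$, we restrict the map to the single state $a$.

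We claim that a map of level $k$ has at most $w_k$ image points, except with probability $e^{-D^2}$. Run walkers from all states together, in rounds of length $D$. After the first round, the number of distinct states is at most two plus the number of Poisson points in that round. This exceeds $D^3$ with probability less than $e^{-D^2}/2$.

Whenever more than $w_k$ states remain, two of them lie on one line at distance at most $2D/w_k\le d_k$. They merge in the next round if there is no Poisson point between them. This has conditional probability at least $e^{-d_k}$. There are $4^{d_k}-1$ further rounds, and $(4^{d_k}-1)e^{-d_k}\ge e^{\sqrt D/3}$. By Chernoff's bound, a binomial variable with such a mean is below $D^3$ with probability less than $e^{-D^2}/2$. This proves the claim.

Apply Lemma 4 inside each block of level $k+1$, conditional on the entering state, with $k_0=D^2$ and $p=e^{-D^2}$. Summing over the blocks gives
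$$V_k\le CD^2\,B(2w_k+2,4^{d_k})\,\big(V_{k+1}+2(\ell^\ast)^32^{-D^2}\big).$$
For $0\le k\le H+1$, we have $\ln B(2w_k+2,4^{d_k})\le C2^{H-k}(k+1)$. These bounds sum to $O(\sqrt D)$, and the factors $CD^2$ contribute only $e^{O(H^2)}$. Therefore
$$V_0\le e^{C\sqrt D}x(a)+e^{CD}2^{-D^2}. \tag{16}$$

It remains to pass to continuous time. We have $\dot x(b)=x(b^+)-x(b)$, where $b^+$ is the target of a jump from $b$. Fix a block of level zero and condition on its entering state $v$. Let $\delta$ be the expected absolute increment of the martingale across the block. Optional stopping at each intermediate cut gives
$$\int_{\rm block}h(v;b)\,|x(b)-x(v)|\,db\le\ell_0\delta.$$
The same integral with $x(b^+)$ in place of $x(b)$ is the expected sum of $|x(b^+)-x(v)|$ over the jumps in the block. By optional stopping, each of the first $4\ell_0$ jumps contributes at most $\delta$. The number of jumps is at most a Poisson variable $\mathcal N$ of mean $2\ell_0$. The remaining jumps thus contribute at most $\mathbb E(\mathcal N-4\ell_0)^+\le\mathbb E2^{\mathcal N-4\ell_0}\le2^{-\ell_0}$.

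The integral in the lemma is consequently at most $5\ell_0V_0+\ell^\ast2^{-\ell_0}$. Since $\ell_0=e^{O(\sqrt D)}$, the result follows from (16). ∎

*Proof of Theorem 3:* The eigenvalues of $A_i$ are roots of
$$\det\big[(s+\lambda)(K_i+\kappa^{-1}M_is^3)+\kappa^{-1}\lambda_{\mathcal M}M_is^2\big].$$
Assumption 1 follows as in Sec. IV, and Assumption 2 holds with $P_i=J_i=I$. The static torque relation gives Assumption 3, and $Z_i=(\lambda_{\mathcal M}/\lambda)K_{I,i}^{-1}$. The upper bound now follows from Theorem 1.

For the lower bound, rescale time so that $\lambda=1$. Choose $\sigma_1>1$ such that the PID zeros have real parts less than $-\sigma_1$. We use the $\ell_1$ norm on $\mathbb R^m$. The commands $x_i=q_{c,i}$ obey (4) with the forcing $f_i=\lambda_{\mathcal M}e_i$.

The inner loop has state $(\dot q_i,\psi_i,e_i)$ and input $\dot x_i$. Its transfer matrix to $e_i$ is
$$-\kappa^{-1}s\big[K_i(s)+\kappa^{-1}M_is^3\big]^{-1}M_i.$$
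Its poles either approach the PID zeros or are asymptotic to the eigenvalues of $-\kappa M_i^{-1}K_{D,i}$. The transfer matrix is $O(\kappa^{-1})$ on a fixed contour around the former. It is $O(\kappa^{-2})$ on a contour of length $O(\kappa)$ around the latter. Its impulse response is thus at most $C\kappa^{-1}e^{-\sigma_1t}$. With $\varepsilon=C/\kappa$, we obtain
$$|f_i|\le\varepsilon\mu_i,\qquad \dot\mu_i=-\sigma_1\mu_i+|\dot x_i|, \tag{17}$$
where $\mu_i(0)$ is chosen large enough to cover the initial state. Put $\mu=\mu_1+\mu_2$, and let $\omega$ now be the sum of the oscillations of the $m$ coordinates.

Let $D$ and $\ell^\ast$ be as in Lemma 5, and write $S=e^{C\sqrt D}$ for its factor. With all sites restricted to times in $[0,\ell^\ast]$, define the finite quantities
$$Q=\sup_a\int h(a;b)|\dot x(b)|\,db,\qquad \Phi=\sup_a\int h(a;b)|f(b)|\,db.$$
Let $x^0$ be the homogeneous solution with the same initial data. Then
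$$x(a)=x^0(a)+\int h(a;b)f(b)\,db,\qquad \dot x(a)=\dot x^0(a)+f(a)+\int\dot h(a;b)f(b)\,db,$$
where $b$ ranges over earlier sites and the dot refers to the time of $a$. Apply Lemma 5 to each normalized coordinate of $x^0$ and to each function $h(\cdot\,;b)$. Fubini's theorem gives
$$Q\le(S+1)\,\omega(0)+(S+1)\,\Phi+e^{-D^2/2}\int|f(b)|\,db.$$
By (15), each unit interval on each line contributes at most $e\Phi$ to the last integral. Since $2e\ell^\ast e^{-D^2/2}\le1$ for large $D$,
$$Q\le3S\,(\omega(0)+\Phi). \tag{18}$$

Inequality (15) also gives
$$\int_r^\infty h(a;(i,t))\,e^{-\sigma_1(t-r)}\,dt\le\frac{h(a;(i,r))}{\sigma_1-1}.$$
Together with (17), this yields
$$\Phi\le\varepsilon\Big(\mu(0)+\frac Q{\sigma_1-1}\Big). \tag{19}$$
If $\varepsilon S$ is small, (18) and (19) imply $\Phi\le C\varepsilon S\,(\omega(0)+\mu(0))$.

On $[0,\ell^\ast]$ we have $\omega\le\omega^0+2m\Phi$, where $\omega^0$ is the oscillation of $x^0$. By Property 2, $\omega^0\le\omega(0)$ throughout this interval. Since $\ell^\ast e^{-2D}/D\to\infty$, it also gives $\omega^0\le o(1)\,\omega(0)$ on $[\ell^\ast/2,\ell^\ast]$ as $D\to\infty$. Finally, $|\dot x_i|\le\omega+\varepsilon\mu_i$, so $\dot\mu\le-\mu+2\omega$ when $\varepsilon\le\sigma_1-1$.

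Hence, if $D$ is large and $\varepsilon S$ is below a fixed constant, then $\omega+\mu$ stays below a constant multiple of its initial value on $[0,\ell^\ast]$, and is at most half that value at time $\ell^\ast$. The same argument applies on every subsequent interval of this length. Thus $\omega$, $\mu$, and $\dot x$ tend to zero. The stable inner loops give $\psi_i\to0$, and so $q_1-q_2\to0$.

The smallness condition reads $e^{C\sqrt D}\le c\kappa$. The largest $D=4^H$ satisfying it is at least $c\log^2\kappa$. ∎

*Remark 3:* The controller (12) uses neither the inertias nor a delay bound. Choosing $\lambda$ requires a lower bound on the decay rates of the PID zeros, which depend only on the ratios of the inner gains. The same choice of $\lambda$ does not improve the order for (9) or (10), since Theorem 2 holds for every fixed $\lambda$.

## VI. An Example

Take $m=2$, $\lambda=1$, $K_{D,i}=I$, $K_{P,i}=5I$, $K_{I,i}=6I$, and
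$$M_1=\begin{bmatrix}1&0\\0&2\end{bmatrix},\qquad M_2=\begin{bmatrix}2&1\\1&2\end{bmatrix}.$$
The PID zeros are $-2$ and $-3$, and the two inertias have no common eigenvector. All hypotheses of Theorems 2 and 3 therefore hold. The controllers (9) and (10) have margin $\Theta(\log\kappa)$, whereas (12) has margin $\Theta(\log^2\kappa)$.

Any outer loop that treats the two joints separately and identically has scalar $Z_1,Z_2$ in this example. By Theorem 1, no such outer loop satisfying Assumptions 1–3 improves on the order attained by (12), whatever its dynamic order or number of channels.

## VII. Conclusion

For free motion of multi-joint teleoperators with generic constant inertias, a fixed linear outer loop satisfying Assumptions 1–3 has a delay margin of order at most $\log^2\kappa$. The kinematic controllers of [1] have a margin of order $\log\kappa$. Exchanging position commands attains the optimal order when the coupling is slower than the PID zeros.

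These results are asymptotic, and the constants have not been optimized. The optimal order for delays that preserve the order of samples, and for large motions of arms with configuration-dependent inertia, is not determined here.
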